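# Nodewise Error Bounds from Separable Control Contraction Metrics: A Sharp Threshold in Dimension and Coupling Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum-separable control contraction metric makes the total tracking error of a network decay. The question addressed here is whether this error can first accumulate at one node. Suppose that the graph has polynomial growth of degree $D$ and that the couplings grow, uniformly about the target, with order $q$. For the geodesic feedback, with its gain raised where it depends on neighboring states, the largest node error is bounded independently of the network size whenever $D(1-1/q)\le 2$. This covers chains and square grids with no restriction on the couplings far from the target, and three-dimensional grids up to cubic growth. For integer $D$, networks with moving targets show that the threshold is sharp: beyond it, almost the entire error can be delivered to a single node.

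## I. Introduction

Control contraction metrics turn the design of nonlinear tracking controllers into a convex problem [1]. Stein Shiromoto and Manchester [2] observed that, if the metric is a sum of node metrics, then its geodesics split and the controller becomes distributed (see [3] for general communication graphs). The resulting estimate concerns the sum of the squared errors. If each of $N$ nodes starts with error $a$, it allows one node to reach an error of order $a\sqrt N$.

Bounds on the largest node error that do not depend on $N$ are the subject of string stability [4] and of scalable input-to-state stability [5]. They are usually derived from small-gain conditions [5], [6] or from max-separable metrics [7], which require the damping of a node to dominate its couplings. The matrix inequality of [2] imposes no such dominance.

For globally Lipschitz couplings on a grid, a bound on the sum can be localized by the classical exponential weights of Combes and Thomas [8] and Agmon [9]. This argument does not cover the polynomial couplings allowed in [2], for which large errors can travel arbitrarily fast. The closest result for that situation appears to be the one of Buttà and Marchioro [10] on Hamiltonian anharmonic lattices. They obtain local energy bounds, growing with time, under a strict inequality between dimension and degree similar to the one below.

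This paper determines when a sum-separable metric bounds the error of every node, in terms of the growth of the graph and of the couplings. The main tool is to traverse the node geodesics at different speeds. This yields a weighted energy inequality in which the couplings are evaluated much closer to the target than the state is. The critical case, which includes cubic couplings in three dimensions, also requires a distance of Agmon type built from the solution. The matching examples merge errors along a dyadic tree, an idea borrowed from branched transport [11].

*Outline.* Section II states the assumptions and the problem. The upper bounds are proved in Section III. Section IV contains the examples, and Section V lists what remains open.

## II. Problem Formulation

*Notation.* The graph $\mathscr G$ has $N$ nodes and is connected and undirected (for a directed network, orientations are discarded). The graph distance is $|i-j|$, and $\mathscr N(i)$ is the set of neighbors of $i$. The positive part of $r$ is $r_+$. For a vector field $g$ and a metric $M$,
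$$\mathcal L_gM:=\partial_gM+\tfrac{\partial g}{\partial x}^{\top}M+M\tfrac{\partial g}{\partial x}.$$

The network is
$$\dot x_i=f_i(x_i,\breve x_i)+B_i(x_i)u_i+w_i,\qquad x_i\in\mathbb R^{n_i},\quad u_i\in\mathbb R^{m_i},\tag{1}$$
where $f_i$ and $B_i$ are smooth, $\breve x_i=(x_j)_{j\in\mathscr N(i)}$, and $w_i$ is a disturbance. Unactuated nodes are allowed. Write $f=(f_i)_i$ and $B=\mathtt{diag}(B_i)$. A *target* is a solution $(x^*,u^*)$ of (1) on $[0,\infty)$ with $w=0$ and $u^*$ locally bounded.

**Assumption 1 (separable metric).** There exist $\lambda>0$, smooth complete metrics $M_i(x_i)$, and smooth scalar functions $\rho_i(x_i,\breve x_i)$ such that $M=\mathtt{diag}(M_i)$ and $R=\mathtt{diag}(\rho_iI_{m_i})$ satisfy
$$\mathcal L_fM-MBRB^\top M+2\lambda M\preceq0,\tag{2}$$
and $\mathcal L_gM=0$ for every column $g$ of $B$.

This is the certificate of [2], written for $M$ instead of its inverse. Inner products, norms and the distance $\mathtt{dist}_i$ at node $i$ are those of $M_i$. The *error of node $i$* is
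$$d_i(t):=\mathtt{dist}_i(x_i^*(t),x_i(t)).$$
If the $M_i$ are uniformly bounded above and below, then $d_i$ is uniformly equivalent to the Euclidean error.

**Assumption 2 (dimension).** There exist $\nu,D\ge1$ such that $\#\{j:|i-j|\le r\}\le\nu r^D$ for every node $i$ and every $r\ge1$.

**Assumption 3 (coupling growth).** There exist $\ell>0$ and $q\in[1,\infty]$ such that, for all $i$, $t$ and $\breve x_i$,
$$\big|f_i(x_i^*(t),\breve x_i)-f_i(x_i^*(t),\breve x_i^*(t))\big|\le\ell\max\{r,r^q\},\qquad r:=\max_{j\in\mathscr N(i)}\mathtt{dist}_j(x_j^*(t),x_j).$$
For $q=\infty$, this means that the bound $\ell r$ holds when $r\le1$, and nothing is required when $r>1$.

Assumption 3 places no restriction on the growth of $f_i$ in $x_i$. Throughout,
$$\theta:=1-1/q\in[0,1].$$

*Preliminaries.* By the Hopf–Rinow theorem [12], there is a minimal geodesic $c_i:[0,1]\to\mathbb R^{n_i}$ from $x_i^*$ to $x_i$. Its speed is $d_i$. Along any geodesic of $M$ with velocity $\delta$, every vector field $g$ satisfies
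$$\tfrac{d}{ds}\,\delta^\top Mg=\tfrac12\,\delta^\top(\mathcal L_gM)\delta .\tag{3}$$
Hence $p_i:=B_i(c_i(s))^\top M_i(c_i(s))c_i'(s)$ does not depend on $s$. The feedback considered here is
$$u_i=u_i^*-\kappa_ip_i,\qquad \kappa_i:=\frac12\int_0^1\max_{(s_j)\in[0,1]^{\mathscr N(i)}}\rho_i\Big(c_i(s),\big(c_j(s_j)\big)_{j\in\mathscr N(i)}\Big)\,ds .\tag{4}$$
The law of [2] takes $s_j=s$ in place of the maximum. Thus (4) uses the same information with a possibly larger gain, and the two laws coincide when $\rho_i$ depends only on $x_i$.

A *closed-loop solution* is a locally absolutely continuous function that satisfies (1) and (4) at almost every time, for some choice of the minimal geodesics $c_1,\dots,c_N$. When minimal geodesics are unique, (4) is continuous in the state. Otherwise, existence of solutions is assumed, as in [2]. The estimates below hold for every closed-loop solution on its interval of existence.

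Let $a,b\ge0$ be constants such that
$$d_i(0)\le a,\qquad |w_i(t)|\le b\qquad\text{for all } i \text{ and } t.$$

**Problem 1.** Determine the pairs $(D,q)$ for which $\max_id_i(t)$ is bounded in terms of $a$, $b$, $\lambda$, $\nu$, $D$, $\ell$ and $q$ only, and find the worst-case amplification.

## III. Nodewise Bounds from Sum-Separable Metrics

Fix $\mu\in(0,\lambda)$. In this section, $C\ge1$ denotes constants that depend only on $\lambda,\mu,\nu,D,\ell,q$ and may change from line to line.

**Theorem 1.** *Let Assumptions 1–3 hold with $D\theta\le2$. Then every closed-loop solution satisfies*
$$\max_id_i(t)\le\Gamma(a+b)\,\big(ae^{-\mu t}+b\big),\tag{5}$$
*where*
$$\Gamma(r)=\begin{cases}C(1+r)^{D\theta/(2-D\theta)},&\text{if }D\theta<2,\\[2pt] C\exp\big(Cr^{2/D}\big),&\text{if }D\theta=2.\end{cases}$$

The condition $D\theta\le2$ holds for every $q\le\infty$ when $D\le2$. For $D>2$, it reads $q\le D/(D-2)$.

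The proof relies on the following lemma. Let $\eta:=\min\{\frac12,\frac{\lambda-\mu}{3\nu\ell}\}$. Positive weights $\omega_1,\dots,\omega_N$ are called *admissible at time $t$* if
$$\omega_j\ge\big(1-\eta\max\{1,d_j(t)\}^{-\theta}\big)\,\omega_i\qquad\text{whenever }j\in\mathscr N(i).$$

**Lemma 1.** *Let Assumptions 1–3 hold. For almost every $t$, all weights that are admissible at $t$ satisfy*
$$\sum_i\omega_i\,\tfrac{d}{dt}d_i^2\le\sum_i\omega_i\Big(-2\mu d_i^2+\frac{b^2}{\lambda-\mu}\Big).\tag{6}$$

*Proof.* Fix a time $t$ at which $x$, $x^*$ and all $d_i^2$ are differentiable and the differential equations hold. For $s\in[0,1]^N$, let
$$c(s):=(c_i(s_i))_i,\qquad F_i(s):=\langle c_i'(s_i),f_i(c(s))\rangle .$$

Add to $c_i$ the affine function of its parameter that moves the endpoints to $x_i^*(t')$ and $x_i(t')$. The resulting curve has energy at least $d_i(t')^2$, with equality at $t'=t$. The two functions of $t'$ therefore have the same derivative at $t$. The first variation formula and the constancy of $p_i$ give
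$$\tfrac12\tfrac d{dt}d_i^2=\langle c_i'(1),\dot x_i\rangle-\langle c_i'(0),\dot x_i^*\rangle\le F_i(\mathbf 1)-F_i(0)-\kappa_i|p_i|^2+bd_i,\tag{7}$$
where $\mathbf 1=(1,\dots,1)$.

Now let node $i$ travel back along its geodesic at rate $\omega_i$ and stop at the target:
$$s_i(\tau):=(1-\omega_i\tau)_+,\qquad\tau\ge0 .$$
Between consecutive stopping times, $\tau\mapsto c(s(\tau))$ is a geodesic of the product metric $M$, with velocity $(s_i'c_i')_i$. By (2) and (3),
$$\sum_is_i'\,\tfrac d{d\tau}F_i(s(\tau))\le\sum_i(s_i')^2\Big(-\lambda d_i^2+\tfrac12\rho_i(c(s(\tau)))\,|p_i|^2\Big).$$
Here $s_i'=-\omega_i$ for $\tau<1/\omega_i$, and $s_i'=0$ afterwards. Integration over $\tau\ge0$ and the definition of $\kappa_i$ yield
$$\sum_i\omega_i\big[F_i(\mathbf 1)-F_i(s(1/\omega_i))\big]\le\sum_i\omega_i\big(-\lambda d_i^2+\kappa_i|p_i|^2\big).$$
Together with (7), this gives
$$\tfrac12\sum_i\omega_i\tfrac d{dt}d_i^2\le\sum_i\omega_i\Big(-\lambda d_i^2+bd_i+F_i(s(1/\omega_i))-F_i(0)\Big).\tag{8}$$

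At $\tau=1/\omega_i$, node $i$ is at its target. By admissibility, each neighbor $j$ is then at distance
$$(1-\omega_j/\omega_i)_+\,d_j\le\eta\min\{d_j,d_j^{1/q}\}$$
from its own target, where $d_j^{1/\infty}:=1$. Assumption 3 implies
$$F_i(s(1/\omega_i))-F_i(0)\le\ell\eta\,d_i\max_{j\in\mathscr N(i)}d_j .$$
Adjacent weights satisfy $\omega_i\le2\omega_j$, so $\omega_id_id_j\le\frac12\omega_id_i^2+\omega_jd_j^2$. Since degrees are at most $\nu$, these terms contribute to (8) at most
$$\tfrac32\nu\ell\eta\sum_i\omega_id_i^2\le\tfrac{\lambda-\mu}2\sum_i\omega_id_i^2 .$$
Finally, $bd_i\le\frac{\lambda-\mu}2d_i^2+\frac{b^2}{2(\lambda-\mu)}$, and (6) follows. ∎

*Proof of Theorem 1.* The first step settles the case $D\theta<2$. The other three steps treat $D\theta=2$. Fix a node $o$ and a time $T>0$ in the interval of existence.

*First step: exponential weights.* For $0<h\le1$, Assumption 2 gives
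$$\sum_ie^{-h|i-o|}\le\sum_{k\ge1}e^{1-k}\nu(k/h)^D\le Ch^{-D}.\tag{9}$$
Let $P\ge1$ bound all errors on $[0,T]$. The weights $\omega_i=\exp(-\eta P^{-\theta}|i-o|)$ are admissible on this interval. From (6), (9) and Grönwall's inequality,
$$d_o(t)\le CP^{D\theta/2}\big(ae^{-\mu t}+b\big),\qquad t\in[0,T].\tag{10}$$
Since $o$ is arbitrary, the smallest such $P$ satisfies $P\le\max\{1,CP^{D\theta/2}(a+b)\}$. If $D\theta<2$, then $P\le C(1+a+b)^{2/(2-D\theta)}$, and (10) gives (5).

From now on $D\theta=2$, so that $D\ge2$. In view of (10), it remains to bound $P$.

*Second step: weights adapted to the solution.* Let $L:=\lceil\mu T\rceil-1$, and divide time backwards into the intervals
$$I_l:=\big[T-\tfrac{l+1}\mu,\,T-\tfrac l\mu\big]\cap[0,T],\qquad l=0,\dots,L.$$
A *site* is a pair $\alpha=(i,l)$. Define
$$P_\alpha:=\max\Big\{1,\max_{t\in I_l}d_i(t)\Big\},\qquad h_\alpha:=\tfrac\eta2P_\alpha^{-\theta}\le\tfrac14 .$$
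From the site $(i,l)$, one may step to $(j,l)$ with $j\in\mathscr N(i)$ at cost $h_{i,l}$, or, if $l\ge1$, to $(i,l-1)$ at cost $1$. Let $\varphi_\alpha$ be the least cost of a path from $\alpha$ to $(o,0)$, and set
$$\omega_\alpha:=e^{-\varphi_\alpha},\qquad Z_l:=\sum_i\omega_{i,l},\qquad Z:=\sum_lZ_l\ge1,\qquad E:=1+b^2+a^2Z_L/Z .$$
By construction,
$$\omega_{j,l}\ge e^{-h_{j,l}}\omega_{i,l}\quad\text{for }j\in\mathscr N(i),\qquad\qquad \omega_{i,l}\le e\,\omega_{i,l+1}.\tag{11}$$
In particular, the weights $(\omega_{i,l})_i$ are admissible on $I_l$.

Let $X_l$ and $Y_l$ be the values of $\sum_i\omega_{i,l}d_i^2$ at the left and right endpoints of $I_l$. For $l<L$, (6) and (11) give
$$Y_l\le e^{-2}X_l+Cb^2Z_l,\qquad X_l\le eY_{l+1}.$$
Moreover, $X_L\le a^2Z_L$ and $Y_L\le X_L+Cb^2Z_L$. Summation over $l$ yields
$$d_o(T)^2\le\sum_l(X_l+Y_l)\le CEZ .\tag{12}$$

The next estimate shows that sites with large errors are rare:
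$$S:=\sum_\alpha\omega_\alpha h_\alpha^{1-D}\le CEZ .\tag{13}$$
To prove it, fix $l$. Let $t_i$ maximize $d_i$ on $I_l$, and let $\hat h_{i,l}:=\min_{|j-i|\le1}h_{j,l}$. Give node $i$ the weight $(1+\hat h_{i,l})\omega_{i,l}$ before $t_i$, and the weight $\omega_{i,l}$ after $t_i$. These weights are admissible on $I_l$, because the ratio of the weight of a neighbor $j$ to that of $i$ is at least
$$e^{-h_{j,l}}/(1+\hat h_{i,l})\ge1-2h_{j,l}.$$
Integrating (6) over $I_l$ with these weights gives
$$\sum_i\omega_{i,l}\hat h_{i,l}\,d_i(t_i)^2\le2X_l+Cb^2Z_l .$$
Now $P_{i,l}^2\le1+d_i(t_i)^2$, and $D\theta=2$ implies $P_\alpha^2=(\eta/2)^Dh_\alpha^{-D}$. Hence (12) yields
$$\sum_\alpha\omega_\alpha\hat h_\alpha h_\alpha^{-D}\le CEZ .$$
The sites with $h_\alpha\le4\nu\hat h_\alpha$ therefore contribute at most $CEZ$ to $S$. Every other site $\alpha$ has a neighbor $\alpha'$, with the same time index, such that $h_{\alpha'}<h_\alpha/(4\nu)$. By (11) and $D\ge2$,
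$$\omega_\alpha h_\alpha^{1-D}\le\omega_{\alpha'}h_{\alpha'}^{1-D}/(2\nu).$$
Each $\alpha'$ is used at most $\nu$ times, so these sites contribute at most $S/2$. Since $S$ is finite, (13) follows.

*Third step: few portions of a path are cheap.* For each site $\alpha=(i,l)$, fix a path of least cost to $(o,0)$. Its sites are distinct, and a step that starts at $\alpha'$ costs at least $h_{\alpha'}$. Starting from $\alpha$, group the steps into consecutive blocks of $2^k$ steps, $k=0,1,\dots$, and discard an incomplete last block. The number $K_\alpha$ of blocks satisfies
$$2^{K_\alpha+1}\ge1+|i-o| .\tag{14}$$
Call a block *cheap* if it costs at most $\Lambda:=2(D+1)\log2$, and let $Q_\alpha$ be the number of cheap blocks. The aim of this step is to show that
$$\sum_\alpha\omega_\alpha Q_\alpha\le CE^{1/D}Z .\tag{15}$$

For an integer $m\ge0$, say that a block has *level* $m$ if the total cost of the preceding blocks lies in $[m,m+1)$. Put $\tau_m:=(e^m/E)^{1/D}$. On each path, the cheap blocks of level $m$ have total cost at most $1+\Lambda$. At most $(1+\Lambda)/\tau_m$ of them cost more than $\tau_m$. Such blocks contribute at most $CZ/\tau_m$ to the sum in (15).

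Suppose instead that block $k$ of the path from $\alpha$ is cheap, has level $m$, and costs at most $\tau_m$. At least half of its $2^k$ steps start at sites $\alpha'$ with $h_{\alpha'}\le2^{1-k}\tau_m$. Since the path has least cost, these sites satisfy $\omega_{\alpha'}\ge e^m\omega_\alpha$. Summing over them,
$$\omega_\alpha\le2^{1-k}e^{-m}\sum_{\alpha'}\omega_{\alpha'} .$$
The nodes of $\alpha$ and $\alpha'$ are at distance at most $2^{k+1}$, and their time indices differ by at most $m+1+\Lambda$. For given $\alpha'$ and $k$, there are thus at most $C(m+1)2^{kD}$ possible sites $\alpha$. By (13), the blocks of this second kind contribute at most
$$C(m+1)e^{-m}\sum_{\alpha'}\omega_{\alpha'}\sum_{k:\,2^k\le2\tau_m/h_{\alpha'}}2^{k(D-1)}\le C(m+1)e^{-m}\tau_m^{D-1}EZ=\frac{C(m+1)Z}{\tau_m}.$$
Since $\sum_{m\ge0}(m+1)/\tau_m\le CE^{1/D}$, inequality (15) follows.

*Fourth step: the total weight is bounded.* For $\alpha=(i,l)$, both $\varphi_\alpha\ge l$ and $\varphi_\alpha\ge\Lambda(K_\alpha-Q_\alpha)$ hold. Averaging these inequalities and using (14),
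$$\omega_\alpha e^{-\Lambda Q_\alpha/2}\le e^{-l/2}\,2^{-(D+1)K_\alpha}\le Ce^{-l/2}(1+|i-o|)^{-D-1}.$$
By Assumption 2, the right-hand side has sum at most $C$ over all sites. Jensen's inequality for the probabilities $\omega_\alpha/Z$, together with (15), gives
$$Z\exp(-CE^{1/D})\le\sum_\alpha\omega_\alpha e^{-\Lambda Q_\alpha/2}\le C .$$
From (12) and $E\ge1$,
$$d_o(T)\le\exp\big(CE^{1/D}\big).\tag{16}$$
Since $E\le(1+a+b)^2$, and since $o$ and $T$ are arbitrary, all errors are bounded by $\Pi(a+b)$, where
$$\Pi(r):=\exp\big(C(1+r)^{2/D}\big).$$
Taking $P=\Pi(a+b)$ in (10) gives (5). ∎

In (5), the gain from the disturbance depends on the initial error. This dependence can be removed, which gives scalable input-to-state stability in the sense of [5], [7], with errors measured by $d_i$.

**Corollary 1.** *Under the hypotheses of Theorem 1, there exist class-$\mathcal K$ functions $\gamma_1,\gamma_2$, depending only on $\lambda,\mu,\nu,D,\ell,q$, such that*
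$$\max_id_i(t)\le\gamma_1(a)e^{-\mu t}+\gamma_2(b).$$

*Proof.* Assumptions 2 and 3 persist when $D$ and $q$ are increased, so one may suppose that $D\theta=2$. If $a\le b$, then (5) gives the bound $2b\Gamma(2b)$.

Let $b\le a$. In the second step above, every $h_\alpha$ is at least $h:=\frac\eta2\Pi(2a)^{-\theta}$. Hence $\varphi_{i,L}\ge L+h|i-o|$, and (9) gives $Z_L\le Ce^{-\mu T}\Pi(2a)^2$. There is therefore a time $T_a$, continuous and nondecreasing in $a$, such that $E\le2+b^2$ whenever $T\ge T_a$. By (16), all errors are at most $\Pi(1+b)$ after $T_a$.

By (5), the errors never exceed $2a\Gamma(2a)$. Applying (10) from the initial time $T_a$ yields
$$\max_id_i(t)\le C\,\Pi(1+b)\big(2a\Gamma(2a)e^{-\mu(t-T_a)}+b\big)$$
for $t\ge T_a$. The same inequality holds for $t\le T_a$ by (5). It suffices to take
$$\gamma_1(a)=2Ca\,\Pi(1+a)\Gamma(2a)e^{\mu T_a},\qquad\gamma_2(b)=Cb\,\Pi(1+b)+2b\,\Gamma(2b).\qquad∎$$

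## IV. Illustration

*A network at the threshold.* On a finite connected subgraph of $\mathbb Z^3$, consider
$$\dot y_i=-y_i+z_i+\sum_{j\in\mathscr N(i)}\big(g_{ij}y_j+(y_j-y_i)^3\big),\qquad\dot z_i=z_i^2+u_i,$$
where the constants $g_{ij}=-g_{ji}$ are uniformly bounded but need not be small. The Jacobian of the coupling has a negative semidefinite symmetric part. It follows that Assumption 1 holds with $M=I$, $\rho_i=3+4z_i^2$ and $\lambda=\frac12$, and (4) is exactly the law of [2]. For targets with uniformly bounded $y_i^*$, Theorem 1 applies with $D=q=3$. The amplification is at most $C\exp(C(a+b)^{2/3})$, whatever the number of nodes.

*Networks that concentrate the error.* The next result provides the lower bounds.

**Theorem 2.** *Let $D,K\ge1$ be integers, let $q\in(1,\infty]$, and let $a>0$ satisfy*
$$\varepsilon:=11D\,a^{-\theta}\sum_{k=0}^{K-1}2^{k(1-D\theta/2)}\le\tfrac12 .\tag{17}$$
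*On the grid $\{0,\dots,2^K-1\}^D$, there exist a network with $n_i=2$, $m_i=1$ and a target with $|x_i^*|,|u_i^*|\le1$ that satisfy Assumptions 1–3 with $M=I$, $\lambda=1$, $\nu=3^D$ and $\ell=20D$. They admit an undisturbed closed-loop solution such that $d_i(0)=a$ for every $i$ and, at some time $T\le\varepsilon$,*
$$\max_id_i(T)\ge(1-\varepsilon)\,a\sqrt N .$$
*If the bound on the target is dropped, the network can be taken unactuated.*

*Proof. First step: a dissipative rotation.* Let $\chi$ be a smooth function with $0\le\chi'\le2$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. For $s>0$, define the smooth vector fields
$$G_s^\pm(v):=\pm\chi(|v|/s)^2Jv-4s\,\chi(|v|/s)\,v/|v| .$$
They vanish for $|v|\le s$ and satisfy $|G_s^\pm(v)|\le5|v|$. With $r=|v|/s$, the symmetric part of the Jacobian in the polar frame is
$$\begin{bmatrix}-4\chi'&\pm r\chi\chi'\\ \pm r\chi\chi'&-4\chi/r\end{bmatrix}.$$
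This matrix is negative semidefinite, because $r^3\chi\chi'\le16$.

Set
$$\Omega_k:=(2^{kD/2}a)^\theta,\qquad s_k:=(2^{kD/2}a)^{1-\theta}.$$
Then $\varepsilon=11D\sum_{k<K}2^k/\Omega_k$, so that $\Omega_k\ge22$. If $q<\infty$, then $\Omega_k=s_k^{q-1}$, and hence
$$\Omega_k|G_{s_k}^+(v)|\le5|v|^q .\tag{18}$$
If $q=\infty$, then $s_k=1$ and $G^+_{s_k}$ vanishes on the unit disk.

*Second step: the network.* Orient every edge $(i,j)$ toward the origin, and let $x_i=(y_i,z_i)$. The coupling $H_{ij}(z_i,y_i,y_j)\in\mathbb R^2$ on this edge is a finite sum of terms
$$\sigma(z_i)\,G^+_{s_k}(y_i,y_j),\qquad0\le\sigma\le\Omega_k .$$
The smooth functions $\sigma$ on an edge have disjoint compact supports and are chosen in the third step. With superscripts denoting components, the dynamics are
$$\dot y_i=-2y_i+\sum_{(i,j)}H_{ij}^1+\sum_{(j,i)}H_{ji}^2,\qquad\dot z_i=u_i .$$
The target is $y_i^*=0$, $z_i^*=\min\{t,1\}$. Assumption 2 is immediate, and Assumption 3 follows from (18) and the sentence after it. Each node lies on at most $2D$ edges, so the first step and Young's inequality give
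$$\delta^\top(\mathcal L_fI)\delta\le-3|\delta_y|^2+2D\sum_{(i,j)}\Big|\frac{\partial H_{ij}}{\partial z_i}\Big|^2\delta_{z_i}^2 .\tag{19}$$
Thus (2) holds, strictly, with $\lambda=1$ and $\rho_i=3+2D\sum_{j}|\partial H_{ij}/\partial z_i|^2$, the sum being over the edges leaving $i$.

Take $y_i(0)=a$ and $z_i(0)=0$. Since $p_i=z_i-z_i^*$, the feedback keeps $z_i=z_i^*$. The functions $\sigma$ therefore act as functions of time on $[0,1]$.

*Third step: the schedule.* A *move of scale $k$* on the edge $(i,j)$ occupies a time slot of length $2/\Omega_k$, during which no other edge at $i$ or $j$ is active. Suppose that $v=(y_i,y_j)$ starts the slot with polar angle $\vartheta\in[0,\pi/2]$. Choose $\sigma$ supported inside the slot, with $0\le\sigma\le\Omega_k$ and $\int\sigma=\pi/2-\vartheta$. This is possible because $\pi/2<2$. As long as $|v|\ge2s_k$, the angle increases at rate $\sigma$, so the move ends with $y_i=0$ and $y_j=|v|$.

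In all cases,
$$0\ge\tfrac d{dt}|v|\ge-2|v|-4s_k\sigma .$$
If $|v|\le U$ at the start and $U\ge s_k\Omega_k=2^{kD/2}a$, the decrease of $|v|$ during the slot is therefore at most
$$4U/\Omega_k+2\pi s_k\le11\,U/\Omega_k .\tag{20}$$
The same bound holds for the value of a node that takes part in no move.

The moves are arranged in rounds $m=kD+l-1$, where $0\le k<K$ and $1\le l\le D$. At the start of round $m$, the vector $y$ is supported on the nodes whose first $l-1$ coordinates are multiples of $2^{k+1}$ and whose other coordinates are multiples of $2^k$. These nodes carry a common value $\xi_m2^{m/2}a$ with $\xi_m\le1$. This holds for $m=0$ with $\xi_0=1$.

During round $m$, each value whose $l$-th coordinate is an odd multiple of $2^k$ is carried $2^k$ steps down that coordinate, by $2^k$ consecutive moves of scale $k$. The segments used are disjoint, so they are traversed simultaneously. The last move on each segment merges the moving value with the value waiting at its end. By symmetry, the merged values are equal.

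Apply (20) with $U=2^{m/2}a$ to the first $2^k-1$ slots, and with $U=2^{(m+1)/2}a$ to the last one. This gives
$$1\ge\xi_{m+1}\ge\xi_m-11\cdot2^k/\Omega_k .$$
The losses over all rounds add up to at most $\varepsilon\le\frac12$. By induction over the slots, every active pair satisfies $|v|\ge\frac12s_k\Omega_k\ge2s_k$, as required. After $KD$ rounds, the origin carries a value of at least
$$(1-\varepsilon)2^{KD/2}a=(1-\varepsilon)a\sqrt N .$$
The elapsed time is $T=2D\sum_k2^k/\Omega_k\le\varepsilon$.

*Fourth step: removal of the inputs.* Let $\bar s:=a\sqrt N\ge s_k$, and replace each $G_{s_k}^+$ by $G_{s_k}^++G_{\bar s}^-$. The new field is bounded, since the rotations cancel for $|v|\ge2\bar s$. Its Jacobian still has a negative semidefinite symmetric part, and the constant in (18) at most doubles. The solution above is unchanged, because $|y|\le\bar s$.

Next, replace $\dot z_i=u_i$ by $\dot z_i=-2z_i$, with $z_i(0)=z_i^*(0)=\zeta$. Replace $\sigma(z_i)$ by $\sigma(\psi(z_i/\zeta))$, where $\psi$ is smooth, has compact support, and satisfies $\psi(e^{-2t})=t$ for $t\in[0,1]$. The motion of $y$ on $[0,T]$ is the same as before. The derivatives $\partial H_{ij}/\partial z_i$ tend to zero uniformly as $\zeta\to\infty$, while the right-hand side of (19) gains the term $-4|\delta_z|^2$. For large $\zeta$, inequality (2) therefore holds with $B=0$. ∎

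For integer $D$ and $q>1$, Theorem 2 has three consequences, in which $c>0$ depends only on $D$ and $q$.

1. If $D\theta<2$ and $a$ is large, the largest $K$ allowed by (17) satisfies $2^{K(1-D\theta/2)}\ge ca^\theta$. The initial error is amplified by a factor of order at least $a^{D\theta/(2-D\theta)}$.
2. If $D\theta=2$ and $a$ is large, one may take $K=\lfloor a^{2/D}/(22D)\rfloor$. The amplification is at least $\exp(ca^{2/D})$.
3. If $D\theta>2$, the sum in (17) is bounded in $K$. One value of $a$ then serves for grids of every size $2^{KD}$, and the amplification is at least $\frac12\sqrt N$. By increasing $a$, the fraction $1-\varepsilon$ can be brought arbitrarily close to one, uniformly in $N$.

Thus, for integer $D$, the bound sought in Problem 1 exists if and only if $D\theta\le2$, and both expressions for $\Gamma$ are optimal up to their constants. The unactuated examples show that no other choice of feedback improves these conclusions over the class defined by Assumptions 1–3.

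## V. Conclusion & Perspectives

On graphs of dimension at most two, a sum-separable control contraction metric and a uniform Lipschitz bound on the couplings near the target give the feedback (4) nodewise bounds that do not depend on the network size. In integer dimension $D\ge3$, the same holds exactly up to coupling growth of order $D/(D-2)$. In this range, no max-separable metric is needed to obtain such bounds.

The examples of Theorem 2 use a moving target and smooth couplings that vary from edge to edge. It remains open whether the threshold is higher for equilibrium targets, or for identical polynomial nodes. It is also not settled whether the maximum in (4) can be omitted when $\rho_i$ depends on neighboring states.
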